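# The price of laziness in spectral clustering: exact error exponents for aggregated network-valued processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series of sparse networks is often clustered by summing its snapshots and computing eigenvectors. If edges persist with laziness parameter $\alpha$, a variance calculation suggests that $T$ snapshots are worth $T(1-\alpha)/(1+\alpha)$ independent ones. We determine when this rule predicts the misclustering error, for the two-community lazy block model with logarithmic aggregated degree. Below explicit thresholds, long-lived edges make the leading eigenvectors of the aggregated adjacency and Laplacian matrices asymptotically orthogonal to the communities. Above these thresholds we prove an entrywise expansion of the eigenvectors, which is nonlinear in the long-lived edges. As applications, we find the exact error exponents and exact recovery thresholds of both spectral estimators. For the Laplacian, the rule gives the true exponent. For the adjacency matrix, it does so only up to a critical ratio of the edge probabilities, beyond which that estimator is strictly worse.

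## 1 Introduction

Links in temporal networks tend to last for several consecutive snapshots. Chatterjee, Chatterjee, Mukherjee, Nath and Bhattacharyya (2022) model this by running a lazy Markov chain on each pair of vertices. They prove that the aggregated adjacency and Laplacian matrices concentrate once the aggregated degrees exceed $C(\log n)^3$, and they deduce that spectral clustering on either matrix is consistent. Laziness enters their bounds only through a constant.

We ask whether laziness really does nothing to these estimators beyond reducing the sample size. We work with the two-community version of the model.

**Definition 1.1 (Lazy SBM process).** Let $\sigma\in\{\pm1\}^n$ have $n/2$ entries of each sign. For $u\ne v$, put $p_{uv}=p$ if $\sigma_u=\sigma_v$ and $p_{uv}=q$ otherwise. The symmetric matrices $A^{(1)},\dots,A^{(T)}$ have zero diagonal and evolve independently over pairs. Initially $A^{(1)}_{uv}\sim\mathrm{Bernoulli}(p_{uv})$. At each later time, the entry is kept with probability $\alpha$ and is otherwise redrawn from $\mathrm{Bernoulli}(p_{uv})$.

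The aggregated matrices are
$$A=\sum_{t\le T}A^{(t)},\qquad \mathcal L=I_n-D^{-1/2}AD^{-1/2},$$
where $D$ is the diagonal matrix of the row sums $D_v$ of $A$.

For large $T$, each entry of $A/T$ has asymptotically the variance of an average of
$$T_{\rm eff}=T\,\frac{1-\alpha}{1+\alpha}$$
independent draws. Throughout the paper, $\alpha\in(0,1)$ and $a>b>0$ are fixed, $n$ and $T$ tend to infinity, and
$$p=\frac{a\log n}{nT_{\rm eff}},\qquad q=\frac{b\log n}{nT_{\rm eff}} .$$
Snapshots of constant mean degree correspond to $T\asymp\log n$.

If $T_{\rm eff}$ told the whole story, both estimators would behave as on a block model with edge probabilities $a\log n/n$ and $b\log n/n$. One would then expect $n^{1-J_0+o(1)}$ misclassified vertices, where
$$J_0=\tfrac12(\sqrt a-\sqrt b)^2 .$$
The following theorem summarizes what happens.

**Theorem 1.2.** *Suppose $\alpha^T\le 1/n$. For the Laplacian, suppose also that $(1+\alpha)(a+b)>2$, which rules out isolated vertices. Each of the two matrices has an explicit constant $R=R(a,b,\alpha)$ such that the following hold with high probability.*

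1. *If $R<1$, the eigenvectors used for clustering are asymptotically orthogonal to $\sigma$.*
2. *If $R>1$, clustering with $\mathcal L$ makes $n^{1-J_0+o(1)}$ errors and clustering with $A$ makes $n^{1-J_{\rm Adj}+o(1)}$ errors, for an explicit $J_{\rm Adj}$. A negative power of $n$ means that there are no errors.*

*Moreover, there is a finite $r(\alpha)$ such that $J_{\rm Adj}=J_0$ for $a/b<r(\alpha)$ and $J_{\rm Adj}<J_0$ for $a/b>r(\alpha)$.*

The precise statements are Theorems 2.1, 2.3 and 2.5.

**Remark 1.3.** The longest-lived edges have weight about $\log n/\log(1/\alpha)$ in $A$. This is the order of the eigenvalue that carries the communities. The noise is therefore comparable to the eigengap, and perturbation arguments that need their ratio to be small cannot reach the thresholds.

**Remark 1.4.** The extra errors of the adjacency estimator are caused by pairs of vertices. A vertex is pulled across the boundary by one long-lived edge to an unusually well-connected member of the other community. Degree normalization removes this effect at the level of exponents.

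### 1.1 Related works

For a single block-model graph of logarithmic degree, Abbe, Fan, Wang and Zhong (2020) show that the second adjacency eigenvector is entrywise close to a multiple of $A\sigma$. This yields the exponent $J_0$. Deng, Ling and Strohmer (2021) obtain the same exact recovery threshold for the Laplacian. Zhang (2023) finds exact exponents for sparser graphs, and these again match an oracle that is linear in $A$. All three results concern bounded edge weights.

For persistent edges, Barucca et al. (2018) study detectability by methods of statistical physics, and Dall'Amico, Couillet and Tremblay (2020) propose discarding repeated edges. Jiang, Li and Yao (2023) prove consistency of a spectral method based on estimated transition probabilities. Avrachenkov, Dreveton and Leskelä (2020) determine the information-theoretic threshold for exact recovery with Markov edges. In our notation it is $(1+\alpha)J_0=1$. To our knowledge, the exact performance of the two aggregated spectral estimators has not been determined before.

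Our proofs borrow several ideas. The leave-one-out method is taken from Abbe et al. (2020), and its use for generalized eigenvectors from Deng et al. (2021). Outliers created by large entries are familiar in random matrix theory (Soshnikov, 2004; Ganguly, Hiesmayr and Nam, 2022). Searching for bad vertices inside a set of size $n/\log^2n$ is a device of Abbe, Bandeira and Hall (2016).

### 1.2 Our contributions

(a) We find the sharp threshold at which the leading eigenvectors of each matrix lose the communities. In the whole region above it, we prove an entrywise expansion. The usual linear approximation is false in this model (Remark 2.2).

(b) We show that $T_{\rm eff}$ gives the exact error exponent of the Laplacian estimator. For exact recovery, this estimator needs $1+\alpha$ times as many snapshots as an optimal one.

(c) We compute the exponent of the adjacency estimator and show that it has a phase transition in $a/b$. The two estimators share their exact recovery threshold for a single graph, but every $\alpha>0$ separates them for large $a/b$.

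## 2 Main results

We write "whp" for "with probability tending to one". Put $N=\log n$ and
$$\beta=\log\frac1\alpha,\quad c=\frac{(1+\alpha)(a+b)}2,\quad \rho=\frac{a-b}{a+b},\quad \nu=\frac{c}{1-\alpha},\quad \mu=\rho\nu .$$
Off the diagonal, $\mathbb EA$ agrees with $\bar A=\frac Nn(\nu\mathbf 1\mathbf 1^\top+\mu\sigma\sigma^\top)$. Define
$$m(s)=\frac{e^s-\alpha}{1-\alpha e^s},\qquad \Lambda(s)=\frac a2\big(m(s)-1\big)+\frac b2\big(m(-s)-1\big),\qquad \Gamma(s)=\frac{a+b}2\big(1-m(-s)\big),$$
and the rate functions
$$I(x)=\sup_{|s|<\beta}\{sx-\Lambda(s)\}\quad(x\in\mathbb R),\qquad K(x)=\sup_{s\ge0}\{\Gamma(s)-sx\}\quad(x\ge0).$$
The function $I$ governs the difference between the within-community and between-community degrees of a vertex. The function $K$ governs the lower tail of its total degree. Both are convex and continuous. Also $I(\mu)=0$, $K(0)=c$, and $K=0$ on $[\nu,\infty)$.

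We treat the two matrices together by setting $M=W^{-1/2}AW^{-1/2}$, with the following choices.

| Case | $W$ | $M$ | $(\lambda_1,\lambda_2)$ | $R$ |
|---|---|---|---|---|
| Adj | $NI_n$ | $A/N$ | $(\nu,\mu)$ | $\beta\mu$ |
| Lap | $D$ | $I_n-\mathcal L$ | $(1,\rho)$ | $R_{\rm Lap}$ |

Here
$$R_{\rm Lap}=\min\{\beta w+K(x)+K(y):\ w,x,y\ge0,\ \ w^2\ge\rho^2(w+x)(w+y)\}.\tag{1}$$
The point $(0,0,\nu)$ shows that $R_{\rm Lap}\le c$.

Let $\ell=\log N$ and $L=\ell^{3/2}$. Call $uv$ *heavy* if $A_{uv}>L$, and *light* otherwise. Write $A=A^\circ+F$, where $F$ holds the heavy entries. Finally, put $\varphi_1=\mathbf 1$ and $\varphi_2=\sigma$.

**Theorem 2.1.** *The following hold in both cases.*

*(A) If $R>1$, there is $\gamma>0$ such that whp $M$ has exactly two eigenvalues outside $[-\lambda_2+\gamma,\lambda_2-\gamma]$. They equal $\lambda_k+o(1)$, $k=1,2$. Their eigenvectors can be written as $W^{1/2}\xi_k$, where $\|\xi_k-\varphi_k\|=o(\sqrt n)$, $\|\xi_k\|_\infty=O(1)$ and*
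$$\big\|\xi_k-(\lambda_kW-F)^{-1}A^\circ\varphi_k\big\|_\infty=o(1).\tag{2}$$

*(B) Suppose $R<1$ and $\alpha^T\le1/n$. In case Lap, suppose also that $c>1$. Then there is $\gamma>0$ such that whp $M$ has at least $n^\gamma$ eigenvalues above $\lambda_2+\gamma$. Moreover, the projection of $\sigma$ onto the span of all eigenvectors whose eigenvalues exceed $\lambda_2+\gamma$ in modulus has norm $o(\sqrt n)$.*

*(C) We always have $R\ge c\rho>(1+\alpha)J_0$. In particular, (A) applies in the whole region where exact recovery is possible.*

Part (B) concerns the eigenvectors. We make no claim about the labels that a particular rounding rule extracts from them, and we do not treat $R=1$.

**Remark 2.2.** If $\alpha^T\le1/n$, Lemma 3.1(d) below gives many between-community edges of weight $wN$, with $w$ bounded below, whose endpoints are otherwise typical. At such an endpoint $v$, in case Adj, (2) gives $\sigma_v(\xi_2)_v=\mu/(\mu+w)+o(1)$. The linear approximation $A\sigma/(\mu N)$ gives $1-w/\mu+o(1)$ instead.

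### 2.1 Two applications

The estimators $\hat\sigma_{\rm Adj}$ and $\hat\sigma_{\rm Lap}$ apply $(1+\epsilon)$-approximate 2-means, with $\epsilon$ fixed, to the rows of the matrix formed by the two leading unit eigenvectors of $M$. Each row is assigned to the nearer centre. Our proofs also cover rounding by the sign of the second eigenvector.

Errors are counted up to a swap of the two labels. We say that an estimator *has exponent $J$* if, for each $\varepsilon>0$, whp it makes at most $n^{1-J+\varepsilon}$ errors and, when $J<1$, at least $n^{1-J-\varepsilon}$ errors. Thus recovery is exact whp if $J>1$, and it is not exact whp if $J<1$.

#### 2.1.1 Clustering with the aggregated Laplacian

**Theorem 2.3.** *If $R_{\rm Lap}>1$, then $\hat\sigma_{\rm Lap}$ has exponent $J_0$.*

**Remark 2.4.** A variance calculation does not usually predict a large deviation exponent. It does so here because $m$ maps $(-\beta,\beta)$ onto $(0,\infty)$ and satisfies $m(s)m(-s)=1$. Hence $I(0)=-\min\Lambda=J_0$ for every $\alpha$.

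The factor $1+\alpha$ lost against the information-theoretic threshold is due to summation. The union graph $\mathbf 1\{A_{uv}>0\}$ is a block model with parameters $(1+\alpha+o(1))(a,b)$, so it does not suffer this loss.

#### 2.1.2 Clustering with the aggregated adjacency matrix

Define
$$J_{\rm Adj}=\min\{\beta w+I(x)+I(y):\ w,y\ge0,\ \ \mu x\le wy\}.\tag{3}$$

**Theorem 2.5.** *(i) If $\beta\mu>1$ and $\alpha^T\le1/n$, then $\hat\sigma_{\rm Adj}$ has exponent $J_{\rm Adj}$. The condition $\alpha^T\le 1/n$ is not needed when $J_{\rm Adj}=J_0$.*

*(ii) The ratio $J_{\rm Adj}/J_0\in(0,1]$ depends only on $\alpha$ and $a/b$, and it is nonincreasing in $a/b$. There is $r(\alpha)\in[3+2\sqrt2,\infty)$ such that the ratio equals $1$ for $a/b<r(\alpha)$ and is less than $1$ for $a/b>r(\alpha)$.*

The bound $3+2\sqrt2$ is crude. A rough evaluation of (3), which we do not use, suggests that $r(\alpha)$ is at least in the hundreds. The separation should therefore be regarded as an effect of high contrast.

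## 3 Proofs

Constants $C$ depend only on $a,b,\alpha$, and $o(\cdot)$ terms are uniform over vertices. Put
$$d_v=\sum_uA^\circ_{vu},\qquad h_v=\sum_u\sigma_v\sigma_uA^\circ_{vu},\qquad f_v=\sum_uF_{vu}.$$
A *component* is a connected component of the graph of heavy edges. Let $\Omega_v$ be the total weight of the heavy edges in the component of $v$. Call $v$ *regular* if $f_v$, $|h_v-\mu N|$ and $|d_v-\nu N|$ are all at most $N^{3/4}$.

The probabilistic input is collected in one lemma, which we prove after Theorem 2.1.

**Lemma 3.1.** *Fix $\varepsilon>0$. Each of the following holds whp.*

*(a) The heavy edges form a forest, and*
$$\max_v\Omega_v\le(1/\beta+\varepsilon)N,\qquad\max_vD_v\le C_0N,\qquad\|A^\circ-\bar A\|\le N^{3/4}.$$
*At most $ne^{-N^{1/4}}$ vertices are not regular. If $c>1$, then $\min_vd_v\ge N/C_0$.*

*(b) Fix a nonempty closed set $\mathcal S\subset[0,\infty)\times\mathbb R^2$. The number of ordered pairs $v\ne u$ in a common component with $(\Omega_v,h_v,h_u)/N\in\mathcal S$ is at most $n^{1-E+\varepsilon}$, where*
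$$E=\inf_{(w,x,y)\in\mathcal S}\{\beta w+I(x)+I(y)\}.$$
*The same holds with $(d,K)$ in place of $(h,I)$, for $\mathcal S\subset[0,\infty)^3$.*

*(c) Fix $x<\mu$. At most $n^{1-I(x)+\varepsilon}$ vertices have $h_v\le xN$. If $I(x)<1$, at least $n^{1-I(x)-\varepsilon}$ vertices have $f_v=0$ and $|h_v/N-x|<\varepsilon$.*

*(d) Suppose $\alpha^T\le1/n$. Fix $w>0$ and $x,y$ with $E=\beta w+I(x)+I(y)<1$. There are at least $n^{1-E-\varepsilon}$ two-vertex components $\{v,u\}$, no two of them joined by an edge, such that*
$$\sigma_u\ne\sigma_v,\qquad A_{uv}\ge wN,\qquad|h_v/N-x|<\varepsilon,\qquad|h_u/N-y|<\varepsilon .$$
*The same holds with $(d,K)$ in place of $(h,I)$, for $x,y\in(0,\nu]$.*

We record some consequences of (a), assuming $c>1$ in case Lap. The diagonal entries $W_v$ lie between $N/C$ and $CN$. At regular vertices they equal $(1+o(1))\bar w$, where $\bar w=N$ in case Adj and $\bar w=\nu N$ in case Lap. The entries of $(A-\lambda_kW)\varphi_k$ are $O(N^{3/4})$ at regular vertices and $O(N)$ elsewhere. Hence
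$$\|(A-\lambda_kW)\varphi_k\|\le CN^{3/4}\sqrt n.\tag{4}$$

### Proof of Theorem 2.1 (A)

In case Lap, $c\ge R>1$, so the preceding consequences are available.

**Step 1: the heavy edges leave a gap.** We claim that, for some $\gamma>0$, whp
$$\|W^{-1/2}FW^{-1/2}\|\le\lambda_2-2\gamma.\tag{5}$$
In case Adj, this follows from $\|F\|\le\max_v\Omega_v$ and $1/\beta<\mu$.

In case Lap, the minimum in (1) may be restricted to $x,y\le\nu$ and $w\le c/\beta$. By compactness, it still exceeds $1$ when $\rho$ is replaced by some $\rho'<\rho$.

Suppose the norm in (5) exceeds $\rho'$. Since $F$ has nonnegative entries, there is a vector $g\ge0$, supported on one component, with $g^\top Fg>\rho'g^\top Dg$. Equivalently,
$$\sum_{u<v}F_{uv}\big(2g_ug_v-\rho'g_u^2-\rho'g_v^2\big)>\rho'\sum_ud_ug_u^2 .$$
Let $\Omega$ be the weight of this component, and choose its edge $uv$ with the largest bracket. That bracket is positive, so $g_ug_v>0$. Moreover,
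$$2\Omega g_ug_v>\rho'\big[(\Omega+d_u)g_u^2+(\Omega+d_v)g_v^2\big]\ge2\rho'g_ug_v\sqrt{(\Omega+d_u)(\Omega+d_v)} .$$
By Lemma 3.1(b) and the choice of $\rho'$, whp no such pair exists. This proves (5).

**Step 2: eigenvalues and leave-one-out eigenvectors.** Let $A^v$ be $A$ with the *light* entries in row and column $v$ set to zero. In case Adj, put $W^v=W$. In case Lap, put $W^v_u=D_u-A^\circ_{uv}$ for $u\ne v$, and $W^v_v=C_0N$. Then $W^v$ is a function of $A^v$, and
$$\|A-A^v\|=\Big(\sum_u (A^\circ_{vu})^2\Big)^{1/2}\le\sqrt{C_0NL},\qquad (1-o(1))W_u\le W^v_u\le CN .$$

Let $(A',W')$ be $(A,W)$ or any $(A^v,W^v)$. By (5) and Lemma 3.1(a),
$$\|W'^{-1/2}(A'-\bar A)W'^{-1/2}\|\le\lambda_2-\gamma .$$
Since $\bar A$ has rank two, the problem $A'\xi=\lambda W'\xi$ has at most two eigenvalues outside $[-\lambda_2+\gamma,\lambda_2-\gamma]$.

The bound (4) also holds for $(A',W')$, because the residual changes by $O(N)$ in norm. So there is an eigenvalue within $CN^{-1/4}$ of each $\lambda_k$. These two eigenvalues are therefore simple, and each is separated from the rest of the spectrum by a positive constant.

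Fix $k$ and write $\varphi=\varphi_k$. Let $\xi'$ be the $k$-th eigenvector of $(A',W')$. Applying the spectral theorem to $W'^{-1/2}A'W'^{-1/2}$ gives, for every vector $g$ and every $\lambda=\lambda_k+o(1)$,
$$\operatorname{dist}(g,\mathbb R\xi')\le CN^{-1}\|(A'-\lambda W')g\| .$$
Taking $g=\varphi$ shows that we may normalize by $\langle\xi',\varphi\rangle=n$, and that then
$$\|\xi'-\varphi\|\le CN^{-1/4}\sqrt n .$$
If also $\langle g,\varphi\rangle=n$, then $\|g-\xi'\|\le3\operatorname{dist}(g,\mathbb R\xi')$. Indeed, $g=\kappa\xi'+g'$ implies $|1-\kappa|\le\|g'\|/\sqrt n$.

Write $(\lambda,\xi)$ for the normalized $k$-th eigenpair of $(A,W)$, and $\xi^v$ for the eigenvector of $(A^v,W^v)$. Put $B=\|\xi\|_\infty\ge1$. The vector $(A^v-\lambda W^v)\xi$ is $O(NB)$ at $v$ and $O(A^\circ_{uv}B)$ at $u\ne v$. Its norm is thus $O(NB)$, and taking $g=\xi$ gives
$$\|\xi-\xi^v\|\le CB.\tag{6}$$

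**Step 3: very few coordinates are inaccurate.** Let $e=\xi-\varphi$. We claim that, for some constant $\kappa>0$,
$$\#\{u:|e_u|>2N^{-1/16}\}\le n_0:=\lceil ne^{-\kappa\ell^2}\rceil.\tag{7}$$

Let $Q$ be the coordinate projection onto the regular vertices. The row sums of $QF$ are at most $N^{3/4}$ and its column sums are at most $C_0N$. Hence $\|Q(A-\bar A)\|\le CN^{7/8}$.

We construct decompositions $e=e_j'+e_j''+e_j'''$, starting from $e_0''=e$ and $e_0'=e_0'''=0$. Since $\lambda We=Ae+(A-\lambda W)\varphi$, we may continue with
$$\begin{aligned}
e'_{j+1}&=(\lambda W)^{-1}Q\big[Ae_j'+\bar Ae_j''+(A-\lambda W)\varphi\big],\\
e''_{j+1}&=(\lambda W)^{-1}Q(A-\bar A)e_j'',\\
e'''_{j+1}&=(\lambda W)^{-1}QAe_j'''+(I_n-Q)e .
\end{aligned}$$
Each row of $A$ has sum and support size at most $C_0N$. Also $\|\bar Ag\|_\infty\le CN\|g\|/\sqrt n$ for all $g$, and $\|Q(A-\lambda W)\varphi\|_\infty\le CN^{3/4}$. By induction, for a constant $C_1>1$ and large $n$,
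$$\|e_j'\|_\infty\le C_1^jN^{-1/8},\qquad\|e_j''\|\le C_1^jN^{-(j+1)/8}\sqrt n,\qquad|\operatorname{supp}e_j'''|\le(C_1N)^jne^{-N^{1/4}} .$$

Take $j=\lfloor\ell/(16\log C_1)\rfloor$. Then $\|e_j'\|_\infty\le N^{-1/16}$. At most $nN^{-j/4}$ coordinates of $e_j''$ exceed $N^{-1/16}$ in modulus. The support of $e_j'''$ has size at most $n\exp(C\ell^2-N^{1/4})$. This proves (7).

**Step 4: light edges see only accurate coordinates.** Let $U_v$ index the $2n_0$ largest values of $|\xi^v_u-\varphi_u|$, with ties broken by index. Put $U_v=\emptyset$ if $\xi^v$ is not well defined. By (6) and (7), for $u\notin U_v$,
$$|\xi^v_u-\varphi_u|\le2N^{-1/16}+CB/\sqrt{n_0}=o(B).$$

The set $U_v$ is a function of $A^v$. Given $A^v$, the entries $A^\circ_{vu}$ are independent, and each is nonzero with probability at most $CN/n$. The probability that at least $i=\lceil4N/(\kappa\ell^2)\rceil$ of them are nonzero on $U_v$ is thus at most $(Cn_0N/n)^i\le n^{-2}$. So whp, for all $v$,
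$$\sum_{u\in U_v}A^\circ_{vu}\le iL=o(N).$$

On $U_v$ use $|e_u|\le2B$. Off $U_v$ write $e=(\xi^v-\varphi)+(\xi-\xi^v)$, and apply Cauchy–Schwarz and (6) to the second term. This gives
$$\sum_uA^\circ_{vu}|e_u|\le2BiL+C_0N\cdot o(B)+CB\sqrt{NL}=o(NB).$$
The eigenvector equation now yields
$$\|(\lambda_kW-F)\xi-A^\circ\varphi\|_\infty=o(NB).\tag{8}$$

**Step 5: inversion.** By (5), $G=(\lambda_kW-F)^{-1}$ exists and $\|G\|\le C/N$. It is block diagonal over the components. For any vector $g$, put $g'=(\lambda_kW)^{-1}g$, so that $Gg=g'+GFg'$. On the component of $v$, the vector $Fg'$ has $\ell^1$ norm, and hence $\ell^2$ norm, at most $2\Omega_v\|g'\|_\infty\le CN\|g'\|_\infty$. Therefore
$$\|Gg\|_\infty\le C\|g\|_\infty/N .$$
Applied to (8), this gives $B\le C+o(B)$. Hence $B=O(1)$, and (2) follows. ∎

### Proof of Theorem 2.1 (B) and (C)

For (B) in case Adj, apply Lemma 3.1(d) with $x=y=\mu$ and $w\in(\mu,1/\beta)$.

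In case Lap, take a minimizer of (1) with $x,y\le\nu$. Since $R<1<c=K(0)$, we have $x,y>0$. The function $w/\sqrt{(w+x)(w+y)}$ is then strictly increasing in $w$. Increase $w$ slightly, so that this function exceeds $\rho$ while the cost stays below $1$. Now apply the $(d,K)$ version of Lemma 3.1(d) with small $\varepsilon$.

In both cases we obtain, for some $\gamma>0$, at least $n^\gamma$ pairs with $M_{uv}>\lambda_2+\gamma$ and no edges between different pairs. The principal submatrix of $M$ on these pairs is block diagonal, so Cauchy interlacing gives the eigenvalue count.

The vector $g=(W/\bar w)^{1/2}\sigma$ satisfies $\|g-\sigma\|=o(\sqrt n)$ and, by (4), $\|(M-\lambda_2)g\|=o(\sqrt n)$. Its projection onto the eigenvectors in question has norm at most $\|(M-\lambda_2)g\|/\gamma$. This proves (B).

For (C), note that $c\rho=(1+\alpha)(a-b)/2>(1+\alpha)J_0$. Since $\beta\ge1-\alpha$, we have $\beta\mu\ge c\rho$.

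If $(w,x,y)$ is feasible in (1) and $x\le y$, then $w\ge\rho(w+x)$. That is, $w\ge kx$ with $k=\rho/(1-\rho)$. Its cost is therefore at least
$$\beta kx+K(x)\ge\Gamma(\beta k)=c\Big(1-\frac{e^\beta-1}{e^{\beta(k+1)}-1}\Big)\ge\frac{ck}{k+1}=c\rho ,$$
where the last inequality uses convexity of the exponential. ∎

### Proof of Lemma 3.1

We first study one entry $X=A_{uv}$, with $\pi=p_{uv}$. Note that $T\pi\asymp N/n$. An absent edge appears at the next step with probability $(1-\alpha)\pi$. A present edge survives with probability $\alpha+(1-\alpha)\pi$. Since $T\to\infty$,
$$\mathbb P(X>0)=(1+o(1))(1-\alpha)T\pi .$$
Given $X>0$, the first appearance falls in the last $k$ steps with probability $O(k/T)$, and a second run of presence occurs with probability at most $T\pi$. So the conditional law of $X$ converges to the geometric law $(1-\alpha)\alpha^{k-1}$, $k\ge1$.

To control exponential moments, fix $0<s<\beta$. Let $V$ be the maximum over $j$ of $\mathbb E[\exp(s\sum_{t\ge j}A^{(t)}_{uv})\mid A^{(j)}_{uv}=1]$. The exponential moment of a single run is bounded by a constant $C_s$ for large $n$. The strong Markov property gives $V\le C_s(1+T\pi V)$, so $V\le2C_s$.

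These bounds give uniform integrability for every fixed $s<\beta$. Hence
$$\mathbb Ee^{sX}=1+T_{\rm eff}\,\pi\,\big(m(s)-1+o(1)\big),\qquad\mathbb E[e^{sX};X>L]\le\frac1{nN}.\tag{9}$$
For the second bound, use a larger exponent that is still below $\beta$, together with $L/\log N\to\infty$. It follows that the first formula also holds for $X\mathbf 1\{X\le L\}$, and for $X$ conditioned on $X\le L$.

Finally, suppose $0<\beta w<1$ and $T\ge N/\beta$. Summing over the first appearance times up to $T-wN$ gives, for large $n$,
$$\mathbb P(X\ge wN)\ge n^{-1-\beta w}.\tag{10}$$

**(a).** By (9), the expected number of heavy cycles is at most $\sum_{k\ge3}N^{-k}=o(1)$. The complete graph contains $\binom{n-1}{k}(k+1)^{k-1}\le(en)^k$ trees with $k$ edges through $v$. Let $n_v$ be the size of the component of $v$. For fixed $0\le\theta<\beta$,
$$\mathbb E\big[n_ve^{\theta\Omega_v};\text{ the heavy edges form a forest}\big]\le\sum_{k\ge0}(k+1)(e/N)^k\le2.\tag{11}$$
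Markov's inequality and a union bound give the estimate on $\Omega_v$.

The bounds on $\max D_v$ and $\min d_v$ are Chernoff bounds from (9). For the latter, use $\Gamma(s)\to c>1$ as $s\to\infty$.

By (9), the absolute row sums of $\mathbb EA^\circ-\bar A$ are $o(1)$. Bernstein's inequality shows that $|h_v-\mu N|$ or $|d_v-\nu N|$ exceeds $N^{3/4}$ with probability at most $4e^{-\sqrt N/C}$. Also $\mathbb Ee^{\beta f_v/2}\le2$. Markov's inequality then bounds the number of vertices that are not regular.

For the norm, we use the following case of Benaych-Georges, Bordenave and Knowles (2020, Theorem 2.6). Let $H$ be symmetric with independent centred upper-triangular entries. Suppose $\mathbb EH_{uv}^2\le1/n$ and $|H_{uv}|\le1/q_0$, where $2\vee q_0\le n^{1/13}$. Then $\mathbb E\|H\|\le2+C\sqrt{\log n}/q_0$, with a universal $C$.

Take $H=(A^\circ-\mathbb EA^\circ)/\sqrt{CN}$ and $q_0=\sqrt{CN}/L$. We obtain $\mathbb E\|A^\circ-\bar A\|=O(L\sqrt N)=o(N^{3/4})$, which completes (a).

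**(b).** Let $\mathcal E$ be the event that the heavy edges form a forest of maximum degree at most $N$. It depends only on $F$, and it holds whp by (a). Given $F$, the remaining entries are independent, each with the law of $X$ given $X\le L$. The shared entry $uv$ contributes at most $L=o(N)$ to $h_u$ and $h_v$. So, uniformly on $\mathcal E$ and for fixed $|s|,|s'|<\beta$,
$$\mathbb E[e^{sh_v+s'h_u}\mid F]=n^{\Lambda(s)+\Lambda(s')+o(1)} .$$
Summing over pairs in a common component and using (11) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{(v,u)}e^{\theta\Omega_v+sh_v+s'h_u}\Big]\le n^{1+\Lambda(s)+\Lambda(s')+o(1)} .$$

For a point $(w,x,y)\in\mathcal S$, choose $\theta,s,s'$ with
$$\theta w+sx+s'y-\Lambda(s)-\Lambda(s')\ge E-\varepsilon/3 .$$
By Markov's inequality, whp at most $n^{1-E+\varepsilon/2}$ pairs have their triple in a sufficiently small ball around this point. By (a), all triples lie in a fixed compact set, so finitely many balls suffice.

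For the degree version, use $e^{-sd_v-s'd_u}$ with $s,s'\ge0$. Its conditional mean is $n^{-\Gamma(s)-\Gamma(s')+o(1)}$.

**(c) and (d).** The upper bound in (c) follows from a Chernoff bound and Markov's inequality.

For the lower bounds, choose sets $S_+,S_-$ of size $\lfloor n/N^2\rfloor$, one in each community, and put $S=S_+\cup S_-$. For $v\in S$, let $G_v(x)$ be the event that all entries from $v$ to $S^c$ are light and
$$\Big|\frac1N\sum_{u\notin S}\sigma_v\sigma_uA_{vu}-x\Big|<\varepsilon .$$
These events are independent over $v$, and they are independent of the entries inside $S$.

With probability $1-o(1)$, all entries from $v$ to $S^c$ are light. Given this, the sum has moment generating function $n^{\Lambda(s)+o(1)}$ for $|s|<\beta$. The function $\Lambda$ is smooth and strictly convex, and $\Lambda'$ maps $(-\beta,\beta)$ onto $\mathbb R$. Tilt by the $s$ with $\Lambda'(s)=x$. Under the tilted law, the sum divided by $N$ tends to $x$ in probability, by Chernoff's bound. Undoing the tilt gives
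$$\mathbb P(G_v(x))\ge n^{-I(x)-o(1)} .$$
For unsigned sums and $x\in(0,\nu]$, a nonpositive tilt gives $n^{-K(x)-o(1)}$ in the same way.

Let $Z$ count the pairs $(v,u)\in S_+\times S_-$ such that $G_v(x)$ and $G_u(y)$ hold, $A_{uv}\ge wN$, and $u,v$ have no other neighbours in $S$. The last condition has probability $1-O(1/N)$. By (10), $\mathbb EZ\ge n^{1-E-o(1)}$.

The events for two pairs sharing exactly one vertex are incompatible. For two disjoint pairs, the joint probability equals the product of the probabilities divided by the probability that the four entries between the pairs vanish. That divisor is $1-o(1)$. Hence $\operatorname{Var}Z\le\mathbb EZ+o((\mathbb EZ)^2)$, and Chebyshev's inequality proves (d).

For (c), apply the same argument to the number of $v\in S_+$ that satisfy $G_v(x)$ and have no neighbour in $S$. ∎

### Proof of Theorems 2.3 and 2.5 (i)

**Preliminary identities.** Put
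$$\tau=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b},\qquad\eta(s)=\tfrac12\log m(s)\quad(|s|<\beta).$$
Then $\eta$ is odd and $\rho=2\tau/(1+\tau^2)$. Direct calculation gives
$$\tanh\eta(s)=\frac{\tanh(s/2)}{\tanh(\beta/2)},\qquad\Lambda(s)=J_0\Big[\Big(\cosh\eta(s)+\frac{\sinh\eta(s)}\tau\Big)^2-1\Big].\tag{12}$$
Define $\theta_*\in(0,\beta)$ by $\tanh\eta(\theta_*)=\tau$. Then $\Lambda$ attains its minimum $-J_0$ at $-\theta_*$. By concavity, $\tanh(\theta_*/2)=\tau\tanh(\beta/2)\le\tanh(\tau\beta/2)$. Thus
$$I(0)=J_0,\qquad I(x)\ge J_0-\theta_*x,\qquad\theta_*\le\tau\beta.\tag{13}$$

**Reduction to signs.** Put $z_v=\sigma_v(\xi_2)_v$. By Theorem 2.1(A), the $k$-th unit eigenvector multiplied by $\sqrt n$ is, up to sign, $(1+o(1))(W/\bar w)^{1/2}\xi_k$. The rescaled rows are therefore uniformly bounded, and their squared distances to the points $(1,\sigma_v)$ sum to $o(n)$.

The approximate 2-means solution then has cost $o(n)$, so its centres are $(1,\pm1)+o(1)$. Since the rows are bounded, there is $\delta_n\to0$ such that $v$ is classified correctly if $z_v>\delta_n$ and wrongly if $z_v<-\delta_n$.

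Put $\tilde F_{uv}=\sigma_u\sigma_vF_{uv}$ and $H=\lambda_2W-\tilde F$. The matrix $H$ is positive definite by (5), and (8) becomes
$$Hz=\tilde h,\qquad\|\tilde h-h\|_\infty=o(N).\tag{14}$$

**Vertices without heavy edges.** For these vertices, $z_v=(h_v+o(N))/(\lambda_2W_v)$. Apply Lemma 3.1(c) with $x$ slightly above and slightly below $0$. In both cases Adj and Lap, such vertices account for at most $n^{1-J_0+\varepsilon}$ errors. If $J_0<1$, they account for at least $n^{1-J_0-\varepsilon}$ errors.

**Vertices with heavy edges.** Let $v$ be misclassified, and let $V'\ne\emptyset$ be its component with $v$ removed. Define $g=(H_{V'V'})^{-1}\tilde h_{V'}$, and choose $u\in V'$ with $|g_u|=Y:=\|g\|_\infty$. Eliminating $z_{V'}$ from (14) gives
$$\Sigma\, z_v=\tilde h_v+\sum_{u'\in V'}\tilde F_{vu'}g_{u'},$$
where the Schur complement $\Sigma$ lies in $(0,CN]$. Since $z_v\le\delta_n$, we get
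$$h_v\le f_vY+o(N).\tag{15}$$
The equation defining $g$, read at $u$, gives
$$\lambda_2W_uY\le|h_u|+(f_u-F_{uv})Y+o(N).\tag{16}$$

*Case Lap.* If $Y\le1/\tau$, then (15) gives $h_v\le\Omega_v/\tau+o(N)$.

If $Y>1/\tau$, divide (16) by $Y$ and use $|h_u|\le d_u$. This gives
$$\rho(d_u+f_u)\le\tau d_u+f_u+o(N).$$
Since $(\rho-\tau)/(1-\rho)=\tau(1+\tau)/(1-\tau)\ge\tau$, we obtain $h_u\le d_u\le\Omega_v/\tau+o(N)$.

In either event, for any fixed $\delta>0$ and large $n$, the triple $(\Omega_v,h_v,h_u)/N$ lies in $\{\min(x,y)\le w/\tau+\delta\}$. On this set, (13) gives
$$\beta w+I(x)+I(y)\ge J_0+(\beta-\theta_*/\tau)w-\theta_*\delta\ge J_0-\theta_*\delta .$$
Lemma 3.1(b) with small $\delta$ completes the proof of Theorem 2.3.

*Case Adj.* We have $f_u-F_{uv}\le\Omega_v-f_v$ and $f_v\le\Omega_v<\mu N$. Hence (15) and (16) give
$$h_v\le\frac{f_v}{\mu N-\Omega_v+f_v}\,|h_u|+o(N)\le\frac{\Omega_v}{\mu N}\,|h_u|+o(N).$$
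So the triple lies in $\{\mu x\le w|y|+\delta\}$.

The function $\beta w+I(x)+I(y)$ has compact level sets on $\{w\ge0\}$. Its infimum over this set therefore tends, as $\delta\downarrow0$, to its infimum at $\delta=0$. Since $\Lambda(s)\ge\Lambda(-s)$ for $s\ge0$, we have $I(|y|)\le I(y)$, and the limit is $J_{\rm Adj}$. The point $(0,0,\mu)$ shows that $J_{\rm Adj}\le J_0$. Lemma 3.1(b) now gives the upper bound on the number of errors.

If $J_{\rm Adj}=J_0$, the lower bound has already been proved. Otherwise, suppose $J_{\rm Adj}<1$. Perturb a minimizer of (3) so that $w,y>0$ and $\mu x<wy$, with an arbitrarily small increase in cost. For each pair supplied by Lemma 3.1(d), (14) reads
$$\mu Nz_v+A_{uv}z_u=\tilde h_v,\qquad A_{uv}z_v+\mu Nz_u=\tilde h_u .$$
Here $wN\le A_{uv}<\mu N$. Hence, for small $\varepsilon$,
$$z_v=\frac{\mu N\tilde h_v-A_{uv}\tilde h_u}{\mu^2N^2-A_{uv}^2}$$
is negative and bounded away from zero. Each pair contributes an error, which gives the lower bound. ∎

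### Proof of Theorem 2.5 (ii)

The cost in (3) vanishes only at the infeasible point $(0,\mu,\mu)$, so $J_{\rm Adj}>0$. Points with $x\le0$ cost at least $J_0$. For $x,y>0$, the best choice is $w=\mu x/y$.

Put $\theta=\beta\mu/y$. By Legendre duality and (13), $\min_{x\ge0}\{\theta x+I(x)\}$ equals $-\Lambda(-\theta)$ if $\theta\le\theta_*$, and equals $J_0$ otherwise. Thus
$$J_{\rm Adj}=\min\Big\{J_0,\ \inf_{0<\theta<\theta_*}\big[I(\beta\mu/\theta)-\Lambda(-\theta)\big]\Big\}.\tag{17}$$
By (12), this can be written as
$$1-\frac{J_{\rm Adj}}{J_0}=\sup_{0<\theta<\beta}\Big[\Big(\cosh\eta(\theta)-\frac{\sinh\eta(\theta)}\tau\Big)_+^2-\frac{I(\beta\mu/\theta)}{J_0}\Big]_+.\tag{18}$$

**Monotonicity.** The first term in (18) is nondecreasing in $\tau$. For the second, note that
$$2\eta'(s)=\frac{1-\alpha^2}{1+\alpha^2-2\alpha\cosh s}$$
is increasing on $[0,\beta)$. So $\sinh\eta$ is convex there. The function $\psi$ defined on $(0,\infty)$ by
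$$\psi(\sinh\eta(s))=\frac{\eta'(0)s}{\sinh\eta(s)}$$
is therefore nonincreasing and at most $1$, and it depends only on $\alpha$.

We have $\mu/J_0=2\eta'(0)/\tau$. For $k>1$, the supremum defining $I(k\mu)$ is attained at a positive $s$. Substituting $\sinh\eta(s)=\tau\zeta$ gives
$$\frac{I(k\mu)}{J_0}=\sup_{\zeta>0}\Big\{2k\zeta\psi(\tau\zeta)+1-\big(\sqrt{1+\tau^2\zeta^2}+\zeta\big)^2\Big\}.\tag{19}$$
This is nonincreasing in $\tau$. Hence (18) depends only on $(\alpha,\tau)$ and is nondecreasing in $\tau$, and so in $a/b$.

**Large ratios.** By (19),
$$I(k\mu)/J_0\le\sup_\zeta\{2k\zeta+1-(1+\zeta)^2\}=(k-1)^2 .$$
As $\tau\uparrow1$, the first term in (18) tends to $1/m(\theta)$. As $\theta\uparrow\beta$, this limit vanishes linearly, while $(\beta/\theta-1)^2$ vanishes quadratically. Choosing first $\theta$ near $\beta$ and then $\tau$ near $1$ makes (18) positive. Thus $r(\alpha)<\infty$.

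**Small ratios.** For $0<\theta<\theta_*$, we have $-\Lambda(-\theta)\ge0$ and
$$\frac{I(\beta\mu/\theta)}{J_0}\ge\frac{\beta\mu-\Lambda(\theta_*)}{J_0}=\frac{\beta}{\tau\tanh(\beta/2)}+1-\frac4{1-\tau^2}\ge\frac2\tau+1-\frac4{1-\tau^2}.$$
The right side is at least $1$ when $\tau\le\sqrt2-1$, that is, when $a/b\le3+2\sqrt2$. In that range (17) gives $J_{\rm Adj}=J_0$. ∎
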